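# The Exact Long-Term Tail Gap Between Gradient Methods and ERM in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On regular problems, one pass of a stochastic gradient method matches the asymptotic variance of empirical risk minimization (ERM). It has remained unknown whether any such method also matches the failure exponent of ERM, i.e., the exponential rate at which the probability of a fixed excess risk decays on a given problem. We settle this question for Lipschitz convex losses, in every dimension $d$ and for every number $r$ of passes over the data. First, we construct a method that attains, on every problem and at every error threshold, the fraction $1-(\frac{d}{d+1})^r$ of the exponent of ERM. Next, we prove that no method guarantees a larger fraction, even if it is randomized, sees function values and makes any fixed number of queries per sample in each pass. Finally, we show that SGD with predetermined step-sizes and averaging weights guarantees no positive fraction. In particular, the optimal one-pass fraction is exactly $\frac1{d+1}$, a constant fraction requires $\Theta(d)$ passes, and no fixed number of passes matches ERM.

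## 1 Introduction

Many learning tasks are instances of the stochastic convex problem
$$\min_{x\in X}F_P(x),\qquad F_P(x):=\mathbb E_{\ell\sim P}[\ell(x)],\tag{1}$$
where $X\subset\mathbb R^d$ and the law $P$ is known only through independent samples $\ell_1,\dots,\ell_n$. ERM minimizes the sample average, which requires evaluating each sample many times. Stochastic gradient descent (SGD) and its relatives evaluate each sample once, or a few times. A central message of learning theory is that this saving is statistically free, since one pass already gives the limiting distribution and leading-order risk of ERM (Polyak and Juditsky, 1992; Frostig et al., 2015).

These results describe typical runs. The reliability of a method is measured by the probability that its excess risk exceeds a fixed threshold $\epsilon$. For ERM, this probability decays as $e^{-n\mathcal E_P(\epsilon)}$. The exponent $\mathcal E_P(\epsilon)$ is a classical optimality benchmark, the large deviations (LD) counterpart of the Cramér–Rao bound (Bahadur, 1960). This leads to the following question:

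> *What fraction of the failure exponent of ERM can a gradient method guarantee on every problem, using $r$ passes over the data?*

To our knowledge, the answer was unknown even for $d=r=1$. We obtain it using the approach that Armacki et al. (2026) developed for the best iterate of non-convex SGD. They fix the error threshold and insert a pathwise inequality into the moment-generating function (MGF), at an argument that grows with the horizon. Terms that dominate finite-time bounds then vanish from the exponent. For tightness, they compute the probability of one explicit path on which the method fails. We use both steps, with a new pathwise inequality and a failing path that adapts to an arbitrary method. Table 1 places the result in context.

**Table 1.** Optimality guarantees for stochastic gradient methods on convex problems.

| Work | Criterion | Comparison | Outcome |
|---|---|---|---|
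| Polyak and Juditsky (1992) | asymptotic covariance | each regular problem | no loss |
| Frostig et al. (2015) | leading-order risk | each regular problem | no loss |
| van Parys (2026) | failure exponent | worst case over a class | no loss |
| This work | failure exponent | each problem | fraction $1-(\frac d{d+1})^r$, tight |

### 1.1 Contributions

Throughout, let $\kappa_{d,r}:=1-\big(\tfrac d{d+1}\big)^r$.

- We give an $r$-pass subgradient method whose exponent is at least $\kappa_{d,r}\mathcal E_P(\epsilon)$, simultaneously for all $P$ and $\epsilon$ (Theorem 1).
- We show that $\kappa_{d,r}$ cannot be improved. This holds even if the method knows $\epsilon$ and is only asked for excess risk $M\epsilon$, for an arbitrarily large constant $M$ (Theorem 2).
- We show that SGD guarantees no positive fraction of $\mathcal E_P(\epsilon)$, already for $d=1$, with any predetermined step-sizes and averaging weights (Proposition 2).

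### 1.2 Literature Review

**Gradient methods versus ERM.** Duchi and Ruan (2021) extend the asymptotic optimality of one-pass methods to constrained problems. When the sample is small relative to the dimension, SGD can outperform ERM (Feldman, 2016; Burla and Livni, 2026). We find a dimension-dependent gap in the opposite direction, for large samples and high confidence. Woodworth and Srebro (2016) bound the number of queries needed to minimize a finite sum. Their bounds do not decide our question, as a learner need not minimize the empirical risk.

**Large deviations guarantees.** The LD theory of ERM goes back to Bahadur (1960), Kaniovski et al. (1995) and Arcones (2006), among others. Bajović et al. (2023), Hult et al. (2025) and Armacki et al. (2026) analyze specific stochastic recursions. The closest work is van Parys (2026), who finds the best *worst-case* exponent among all methods under sub-Gaussian noise, and attains it by averaged SGD. We compare exponents problem by problem.

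**Technical challenges and novelty.** For the upper bound, failure must force many samples to support bad points, and no sample may be counted twice across passes. We choose query points by the fixed-point construction from calibration and swap regret (Blum and Mansour, 2007; Kakade and Foster, 2008; Gordon et al., 2008). We aggregate them by a centerpoint, a device related to the Radon-point confidence boosting of Kamp et al. (2017). Between passes, we reorder the data using past gradients, as Lu et al. (2022) do for a different purpose. The new step is to show that the uncounted fractions of the passes then multiply. The lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) that works in rounds, as in Woodworth and Srebro (2016). Ours must in addition be realized by finitely many distributions that do not depend on $n$.

**Paper organization.** Section 2 gives the model, the method and the benchmark. Section 3 states the results, Section 4 compares them with prior work, and Section 5 concludes. Proofs are in the Appendix.

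**Notation.** We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The norm is Euclidean, $\Pi_X$ is the projection onto $X$, and $\mathrm{KL}$ is relative entropy. The excess risk is $\Delta_P(x):=F_P(x)-\min_XF_P$.

## 2 Preliminaries

### 2.1 The Oracle Model and the Proposed Method

A query $x\in X$ to sample $s$ returns $\ell_s(x)$ and the subgradient of $\ell_s$ at $x$ of least norm. A *visit* consists of choosing an index $s\in[n]$ and making at most $k$ adaptive queries to it. An *$(r,k)$-method* visits each sample at most $r$ times, in any adaptive order, and returns $\hat x_n\in X$. It may be randomized and depend on $n$, and its memory and computation are unrestricted. Standard stochastic first-order methods are $(1,1)$-methods.

Our method uses the following parameters. Let $h=1/\log n$. Let $Z\subset X$ and $G\subset\{g:\|g\|\le1\}$ be smallest $h$-nets of these two sets. Define
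$$\pi_z(x)=\frac{(2h-\|x-z\|)_+}{\sum_{z'\in Z}(2h-\|x-z'\|)_+},\qquad T=\Big\lceil\frac{|Z|}{h^2}\Big\rceil,\qquad N=T\Big\lceil\frac{(T|G|)^r}{h}\Big\rceil .$$
The numbers $|Z|$, $T$ and $N$ are poly-logarithmic in $n$, and we take $n$ large enough that $N\le n$. A *centerpoint* of a probability measure $\nu$ is a point such that every closed half-space containing it has mass at least $\frac1{d+1}$.

**Algorithm 1** (Calibrated centerpoint method)

1. Split the samples into $N$ blocks of size $\bar n=\lfloor n/N\rfloor$, discarding the rest. Let $f_j$ be the average loss of block $j$. Give each block an empty *record*.
2. For each pass $p=1,\dots,r$, sort the blocks by record and deal them cyclically into $T$ batches. Set $u_z=z$ for all $z\in Z$. Then, for $t=1,\dots,T$:
   - Choose $x_{p,t}\in X$ solving $x=\sum_z\pi_z(x)u_z$.
   - Query every sample of batch $t$ at $x_{p,t}$. Let $g_{p,j}$ be the average subgradient of block $j$, and $\bar g_{p,t}$ that of the batch.
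   - Update $u_z\leftarrow\Pi_X\big(u_z-h\,\pi_z(x_{p,t})\,\bar g_{p,t}\big)$ for all $z$.
   - Append $(t,\hat g_{p,j})$ to the record of each block $j$ in the batch, where $\hat g_{p,j}\in G$ is nearest to $g_{p,j}$.
3. Return a centerpoint $\hat x_n$ of $\nu=\frac1{rT}\sum_{p,t,z}\pi_z(x_{p,t})\,\delta_z$.

The point $x_{p,t}$ exists by Brouwer's theorem. Algorithm 1 is a deterministic $(r,1)$-method and uses no function values.

### 2.2 The Failure Exponent of ERM: a Background

Define
$$I_P(x):=\sup_{\lambda\ge0,\;v\in X}-\log\mathbb E_P\big[e^{-\lambda(\ell(x)-\ell(v))}\big],\qquad \mathcal E_P(\epsilon):=\inf_{x\in X:\,\Delta_P(x)\ge\epsilon}I_P(x).\tag{2}$$
The next statement is classical in substance, and we prove it for completeness. A learner is *consistent* if its excess risk tends to zero in probability under every law satisfying Assumption 2 below.

**Proposition 1.** *Let Assumptions 1–2 hold and let $\epsilon>0$.*

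1. *Every ERM satisfies $\limsup_n\frac1n\log\mathbb P(\Delta_P(\hat x_n)\ge\epsilon)\le-\mathcal E_P(\epsilon)$.*
2. *If the losses are $P$-a.s. strictly convex, then every consistent learner satisfies $\liminf_n\frac1n\log\mathbb P(\Delta_P(\hat x_n)\ge\epsilon')\ge-\mathcal E_P(\epsilon)$ for all $\epsilon'<\epsilon$.*

**Definition 1.** The *efficiency* of a method is the supremum of all $c\ge0$ such that, for every $P$ and every $\epsilon>0$,
$$\limsup_{n\to\infty}\tfrac1n\log\mathbb P\big(\Delta_P(\hat x_n)\ge\epsilon\big)\le-c\,\mathcal E_P(\epsilon),$$
with the convention $0\cdot\infty=0$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The set $X\subset\mathbb R^d$ is convex and compact, with non-empty interior and diameter at most one.

**Assumption 2.** The samples are independent with law $P$, supported on the class $\mathcal L$ of convex $1$-Lipschitz functions $\ell:\mathbb R^d\to\mathbb R$ with $|\ell|\le1$ on $X$.

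The constants only fix the scale. We assume no smoothness, curvature or uniqueness of the minimizer.

### 3.2 An Upper Bound on the Tail Probability

The first lemma shows that one MGF argument serves all bad points.

**Lemma 1.** *Let Assumptions 1–2 hold, let $B=\{x\in X:\Delta_P(x)\ge\epsilon\}$ and let $0<H<\mathcal E_P(\epsilon)$. There are $\Lambda>0$ and points $v_x\in X$ such that*
$$\mathbb E_P\big[e^{-\Lambda(\ell(x)-\ell(v_x))}\big]\le e^{-H}\quad\text{for all }x\in B.$$

The second lemma is the pathwise inequality. If the output misses a convex set, then a fraction of about $\kappa_{d,r}$ of the data can be assigned to points outside that set, so that these points look optimal on their assigned data.

**Lemma 2.** *Let Assumption 1 hold and run Algorithm 1 on any $\ell_1,\dots,\ell_n\in\mathcal L$. Let $C\subset X$ be convex with $\hat x_n\notin C$, and let $v_z\in X$ be arbitrary for $z\in Z\setminus C$. There are weights $a_{j,z}\ge0$, for $j\in[N]$ and $z\in Z\setminus C$, such that $\sum_za_{j,z}\le1$ for each $j$, and*
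$$\frac1N\sum_{j,z}a_{j,z}\ge\kappa_{d,r}-rh,\qquad\frac1N\sum_{j,z}a_{j,z}\big(f_j(z)-f_j(v_z)\big)\le r(r+8)h.$$

**Theorem 1.** *Let Assumptions 1–2 hold. For every $\epsilon>0$, the output of Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\Delta_P(\hat x_n)\ge\epsilon\big)\le-\kappa_{d,r}\,\mathcal E_P(\epsilon).$$

**On the tuning.** The method knows neither $P$ nor $\epsilon$. For $r=1$ it reads the samples in a predetermined order, so it runs on a stream. For $r>1$ it reorders them between passes.

**On the metric.** The proof only uses that the success set is convex and relatively open in $X$. It therefore also covers the distance to the solution set in any norm, with $\mathcal E_P(\epsilon)$ replaced by the infimum of $I_P$ over the failure set.

**On computation.** The result concerns access to the data. The nets have size exponential in $d$, and each step solves a fixed-point problem. We do not claim running time polynomial in $d$.

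### 3.3 A Lower Bound on the Tail Probability

**Theorem 2.** *Let Assumption 1 hold. Fix $r,k\in\mathbb N$, $M\ge1$ and $\gamma>0$. There are $\epsilon,H>0$, $n_0\in\mathbb N$ and a finite family $\mathcal P$ of finitely supported laws on $\mathcal L$ with the following properties.*

1. *$\mathcal E_P(\epsilon)\ge H$ for every $P\in\mathcal P$.*
2. *For every $n\ge n_0$ and every $(r,k)$-method,*
$$\max_{P\in\mathcal P}\mathbb P\big(\Delta_P(\hat x_n)\ge M\epsilon\big)\ge e^{-(\kappa_{d,r}+\gamma)Hn}.$$

*If the method is only limited to $rn$ visits in total, the theorem holds with $\frac r{d+1}$ in place of $\kappa_{d,r}$.*

Since $\mathcal P$ is finite, one fixed law attains the maximum for infinitely many $n$. Letting $\gamma\to0$ and using Theorem 1 gives the answer to our question.

**Corollary 1.** *For all $d,r,k\in\mathbb N$, the largest efficiency of an $(r,k)$-method is exactly*
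$$1-\Big(\frac d{d+1}\Big)^r.$$

**On the number of passes.** Efficiency $c<1$ is attainable if and only if $r\ge\log\frac1{1-c}\big/\log(1+\frac1d)$. With one pass, a method needs up to $d+1$ times as many samples as ERM to reach the same vanishing failure probability.

**On the oracle.** The answer does not depend on $k$: additional queries help only if they are made in separate visits. The proof applies to any oracle whose reply depends only on the loss near the query point.

**On the hard instances.** The losses are piecewise linear with widely separated slopes, and $H$ grows as $\gamma\to0$. Theorem 2 does not exclude higher efficiency on narrower classes, such as well-conditioned problems or problems with small exponents.

## 4 Comparison with State-Of-The-Art

**Results for SGD.** Bajović et al. (2023) give problem-dependent exponents for the last iterate of strongly convex SGD, and van Parys (2026) optimizes the schedule of averaged SGD. The next result shows that no such schedule has the guarantee of Theorem 1.

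**Proposition 2.** *On $X=[0,1]$, consider one-pass projected SGD from a fixed initial point, with deterministic non-negative step-sizes, returning a deterministic convex combination of its iterates. The step-sizes and weights may depend on $n$ and $\epsilon$. Its efficiency is zero.*

On the same domain, one pass of Algorithm 1 has efficiency $\frac12$.

**Results for arbitrary methods.** The lower bound of Bahadur (1960) applies equally to ERM, so it cannot separate the two approaches. That of van Parys (2026) concerns the worst case over a noise class and is attained by SGD. Theorem 2 instead exploits the fact that a few queries leave most of each sampled loss undetermined.

## 5 Conclusion

We determined the fraction of the failure exponent of ERM that $r$ passes of a gradient method can guarantee in dimension $d$. It equals $1-(\frac d{d+1})^r$, so limited access to the data has a statistical price that the asymptotic variance does not reveal. It remains open whether this fraction is attainable in time polynomial in $d$, or without reordering between passes, and how it changes under a bound on the condition number.

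## Appendix A. Introduction

Appendix B proves Lemma 1 and Proposition 1. Appendix C proves Lemma 2 and Theorem 1. Appendices D and E prove Theorem 2 and Proposition 2. Symbols introduced within an appendix are local to it.

## Appendix B. Intermediate Results

We use two known facts.

- **Centerpoint theorem** (Rado, 1946). Every finitely supported probability measure on $\mathbb R^d$ has a centerpoint. By separation, it lies in the convex hull of the support.
- **Entropy form of Cramér's exponent** (see Dembo and Zeitouni, 1998). For a bounded random variable $Y$,
$$\sup_{\lambda\ge0}-\log\mathbb E_Pe^{-\lambda Y}=\inf\{\mathrm{KL}(Q\|P):\mathbb E_QY\le0\},\tag{3}$$
and the infimum is attained when it is finite.

**Proof of Lemma 1.** By (2), each $x\in B$ has a pair $(\lambda,v)$ with $\mathbb E e^{-\lambda(\ell(x)-\ell(v))}<e^{-H}$. Since the losses are Lipschitz, the same pair works in a neighborhood of $x$. As $B$ is compact, finitely many pairs suffice. Let $\Lambda$ be the largest $\lambda$ among them. If $(\lambda,v)$ works for $x$, set $v_x=x+\frac\lambda\Lambda(v-x)$. Convexity gives $\Lambda(\ell(x)-\ell(v_x))\ge\lambda(\ell(x)-\ell(v))$, which proves the claim. ∎

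**Proof of Proposition 1.** For part 1, take $H,\Lambda,v_x$ from Lemma 1, and a finite $\zeta$-net $B_\zeta\subset B$. If an empirical minimizer lies in $B$, then some $z\in B_\zeta$ satisfies $\sum_s(\ell_s(z)-\ell_s(v_z))\le n\zeta$. By Markov's inequality, this has probability at most $|B_\zeta|e^{n(\Lambda\zeta-H)}$. Let $n\to\infty$, then $\zeta\to0$, then $H\uparrow\mathcal E_P(\epsilon)$.

For part 2, fix $x\in B$ with $I_P(x)<\infty$. The class $\mathcal L$ is compact under locally uniform convergence. Hence $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le I_P(x)\}$ is convex and weakly compact. By (3), for each $v\in X$ some $Q\in\mathcal Q$ has $F_Q(x)-F_Q(v)\le0$. This expression is continuous, affine in $Q$ and concave in $v$. By the minimax theorem, a single $Q\in\mathcal Q$ works for all $v$.

Since $Q\ll P$, the function $F_Q$ is strictly convex, so $x$ is its unique minimizer. Consistency gives $\hat x_n\to x$ in probability under $Q$. The event $A_n=\{\Delta_P(\hat x_n)\ge\epsilon'\}$ therefore has $\mathbb P_Q(A_n)\to1$. By data processing,
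$$nI_P(x)\ge n\,\mathrm{KL}(Q\|P)\ge\mathbb P_Q(A_n)\log\frac1{\mathbb P_P(A_n)}-\log2.$$
Divide by $n$, let $n\to\infty$ and take the infimum over $x\in B$. ∎

## Appendix C. Proof of Theorem 1

**Proof of Lemma 2.** Let $Z'=Z\setminus C$, and set $v_z=z$ for $z\in Z\cap C$. Write $x_p(j)$ for the point at which block $j$ is queried in pass $p$. Define
$$\beta_p(j)=\sum_{z\in Z'}\pi_z(x_p(j))\in[0,1],\qquad Y_p(j)=\sum_{z\in Z'}\pi_z(x_p(j))\langle\hat g_{p,j},z-v_z\rangle\in[-1,1].$$
Let $\operatorname{av}$ denote the average over $j\in[N]$, and put $\bar\beta_p=\operatorname{av}\beta_p$.

*Step 1: a single pass.* Fix $p$, and let $u_z^t$ be the value of $u_z$ before step $t$. Since the projection is non-expansive,
$$\|u_z^{t+1}-v_z\|^2\le\|u_z^t-v_z\|^2-2h\,\pi_z(x_{p,t})\langle\bar g_{p,t},u^t_z-v_z\rangle+h^2\pi_z(x_{p,t})^2.$$
Summing over $t$ and $z$ gives
$$\sum_{t,z}\pi_z(x_{p,t})\langle\bar g_{p,t},u^t_z-v_z\rangle\le\frac{|Z|}{2h}+\frac{hT}2\le hT.$$
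By the fixed-point equation, $\sum_z\pi_z(x_{p,t})u_z^t=x_{p,t}$, and this point is within $2h$ of $\sum_z\pi_z(x_{p,t})z$. Replacing $u_z^t$ by $z$ thus adds at most $2hT$, and makes the terms with $z\in C$ vanish. Rounding the subgradients adds at most $hT$. Since the batches have equal size,
$$\operatorname{av}Y_p\le4h.\tag{4}$$

*Step 2: the passes factorize.* Let $\Phi(j)\in[-1,1]$ depend on $j$ only through its record before pass $p$. There are at most $(T|G|)^r$ distinct records. Cyclic dealing gives each batch a $1/T$ share of the blocks with a given record, up to one block. The average of $\Phi$ over any batch is therefore within $(T|G|)^rT/N\le h$ of $\operatorname{av}\Phi$. As $\beta_p$ is constant on each batch of pass $p$,
$$\operatorname{av}\big[(1-\beta_p)\Phi\big]\le(1-\bar\beta_p)\operatorname{av}\Phi+h.\tag{5}$$

For $0\le p\le r$, let $c_p(j)=\prod_{p<p'\le r}(1-\beta_{p'}(j))$. For the given run, $\beta_p(j)$ and $Y_p(j)$ are functions of the record of $j$ after pass $p$. We apply (5) repeatedly, starting from the last pass, and use (4) to get
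$$\operatorname{av}c_0\le\prod_{p=1}^r(1-\bar\beta_p)+rh,\qquad\operatorname{av}[c_pY_p]\le(r+3)h\quad(p\ge1).\tag{6}$$

*Step 3: the centerpoint.* The convex hull of $Z\cap C$ is compact and does not contain $\hat x_n$. Hence some closed half-space contains $\hat x_n$ and no point of $Z\cap C$. It follows that $\frac1r\sum_p\bar\beta_p=\nu(Z')\ge\frac1{d+1}$. By the AM–GM inequality,
$$\prod_{p=1}^r(1-\bar\beta_p)\le\Big(\frac d{d+1}\Big)^r.\tag{7}$$

*Step 4: the weights.* Set $a_{j,z}=\sum_{p=1}^rc_p(j)\pi_z(x_p(j))$ for $z\in Z'$. Since $c_p\beta_p=c_p-c_{p-1}$, we have $\sum_za_{j,z}=1-c_0(j)\le1$. The first inequality of the lemma now follows from (6) and (7).

If $\pi_z(x)>0$ at $x=x_p(j)$, then $\|x-z\|\le2h$. Lipschitz continuity and convexity give
$$f_j(z)-f_j(v_z)\le\langle g_{p,j},x-v_z\rangle+2h\le\langle\hat g_{p,j},z-v_z\rangle+5h.$$
Therefore $\sum_za_{j,z}(f_j(z)-f_j(v_z))\le\sum_p\big(c_p(j)Y_p(j)+5h\big)$. Averaging over $j$ and using (6) gives the second inequality. ∎

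**Proof of Theorem 1.** We may assume that $B=\{\Delta_P\ge\epsilon\}$ is non-empty and $\mathcal E_P(\epsilon)>0$. Fix $0<H<\mathcal E_P(\epsilon)$, and take $\Lambda$ and $v_x$ from Lemma 1. These do not depend on $n$. Define
$$\xi_j=\max_{z\in Z\cap B}\Big(H-\Lambda\big(f_j(z)-f_j(v_z)\big)\Big)_+,$$
with $\xi_j=0$ if $Z\cap B$ is empty. The $\xi_j$ are independent, because the blocks are fixed in advance. By Lemma 1,
$$\mathbb Ee^{\bar n\xi_j}\le1+\sum_{z\in Z\cap B}e^{\bar nH}\Big(\mathbb Ee^{-\Lambda(\ell(z)-\ell(v_z))}\Big)^{\bar n}\le1+|Z|.$$

If $\hat x_n\in B$, then Lemma 2 applies to the convex set $C=X\setminus B$ and gives
$$\frac1N\sum_j\xi_j\ge\frac1N\sum_{j,z}a_{j,z}\Big(H-\Lambda\big(f_j(z)-f_j(v_z)\big)\Big)\ge\kappa_{d,r}H-C_0h,$$
where $C_0=rH+r(r+8)\Lambda$. By Markov's inequality,
$$\mathbb P(\hat x_n\in B)\le(1+|Z|)^N\exp\big(-\bar nN(\kappa_{d,r}H-C_0h)\big).$$
As $n\to\infty$, we have $h\to0$, $\bar nN/n\to1$ and $N\log(1+|Z|)=o(n)$. Letting $H\uparrow\mathcal E_P(\epsilon)$ completes the proof. ∎

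## Appendix D. Proof of Theorem 2

Each loss will be a sum of $d+1$ one-dimensional functions. We answer the queries in rounds, and after each round we commit to one summand of every sample visited in it. At the end, the output is too large in some coordinate. All samples still uncommitted in that coordinate can be made to penalize the output heavily, and only the remaining samples need to be improbable.

Write $\kappa=\kappa_{d,r}$, and choose $\delta\in(0,\frac14)$ with $\frac{\kappa+3\delta}{1-2\delta}\le\kappa+\gamma$. Only finitely many losses can arise below, and they do not depend on $n$ or on the method. Multiplying all of them, and $\epsilon$, by one small constant places them in $\mathcal L$ without changing the exponents. We therefore ignore the normalization.

### D.1 Parameters and corners

Since $X$ has an interior point, there is an affine bijection $y=(y_1,\dots,y_{d+1})$ from $\mathbb R^d$ onto $\{y:\sum_my_m=0\}$ such that $\max_m|y_m(x)|\le1$ implies $x\in X$. Let $D=\max_{x,x'\in X}\sum_m|y_m(x)-y_m(x')|$, so that $D\ge1$.

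Let $T$ be a multiple of $d+1$ exceeding $4r^2(d+1)/\delta^2$, and set
$$q=\Big\lceil\frac{2r(d+1)k}{\delta}\Big\rceil,\qquad w_t=\big(12(d+1)q\big)^{-t},\qquad\mu=\frac{w_T}{16M},$$
$$\rho_T=\frac{2D}{\delta\mu},\qquad\rho_{t-1}=2\rho_t^{\,q},\qquad\epsilon=\rho_0D.$$

A *ramp* is an increasing, convex, piecewise linear function on $\mathbb R$. It has a *$(\tau,w,a,b)$-corner* if its slope is $a$ on $[\tau-w,\tau]$ and $b$ on $[\tau,\tau+w]$.

**Lemma 3.** *Let the ramp $\phi$ have a $(\tau,w,a,b)$-corner, and let $\sigma:[\tau-w,\tau]\to[a,b/2]$ be a non-decreasing step function. There is a ramp with slope $\sigma$ on $[\tau-w,\tau]$ that equals $\phi$ outside $[\tau-w,\tau+w]$.*

*Proof.* On $[\tau,\tau+w]$, use the constant slope $b-\frac1w\int_{\tau-w}^\tau(\sigma-a)$, which lies in $[b/2,b]$. The slopes remain non-decreasing, and their integral over $[\tau-w,\tau+w]$ is unchanged. ∎

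We call this ramp the *refinement* of $\phi$ by $\sigma$.

### D.2 The resisting oracle

Fix $n\ge T$ and the random seed of the method. Divide its visits into $T$ consecutive rounds of at most $V=\lceil rn/T\rceil\le2rn/T$ visits each. Round $t$ receives a *color* $c_t\in[d+1]$, which has no effect until the round has ended. The colors are chosen in Section D.3.

After round $t$ we maintain a number $a_t$ and ramps $\phi_m^t$, $m\in[d+1]$, such that
$$\phi_m^t\text{ has a }(\tau_m^t,w_t,a_t,a_t\rho_t)\text{-corner},\qquad\sum_m\tau_m^t=\frac{w_t}2.\tag{8}$$
Write $W_m^t=[\tau_m^t-w_t,\tau_m^t+w_t]$. Initially, $a_0=1$, $\tau_m^0=\frac1{2(d+1)}$ and $\phi_m^0(u)=\max\{u-\tau_m^0,\rho_0(u-\tau_m^0)\}$. Each pair $(s,m)\in[n]\times[d+1]$ is either *live*, or permanently *frozen* at some ramp. All pairs start live.

*Replies in round $t$.* Let $o_p=3(q+1-p)w_t$ for $p\in[q]$. Consider the step function that starts at $a_{t-1}$ and is multiplied by $\rho_t$ at each point $\tau_m^{t-1}-o_p$. Its largest value is $a_{t-1}\rho_t^q=a_{t-1}\rho_{t-1}/2$, so Lemma 3 applies. Let $\psi_m^t$ be the resulting refinement of $\phi_m^{t-1}$.

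Queries to sample $s$ are answered according to the loss $\sum_m\omega_m(y_m(x))$. Here $\omega_m=\psi_m^t$ if $(s,m)$ is live, and $\omega_m$ is the frozen ramp otherwise.

*Freezing after round $t$.* Say that a query $x$ *hits* $p\in[q]$ if $|y_m(x)-(\tau_m^{t-1}-o_p)|\le w_t$ for some $m$. For each $m$ these $q$ intervals are disjoint. Hence some index $p_t$ is hit by at most $(d+1)kV/q$ queries of the round. Call the samples that received these queries *spoiled*. Freeze a live pair $(s,m)$ at $\psi_m^t$ in either of two cases:

- $s$ is spoiled;
- $s$ was visited in round $t$ and $m=c_t$.

*The new corners.* Put $o=o_{p_t}$ and $a_t=a_{t-1}\rho_t^{p_t-1}$. For $m\ne c_t$, set $\phi_m^t=\psi_m^t$ and $\tau_m^t=\tau_m^{t-1}-o$. For $m=c_t$, set
$$\tau_m^t=\tau_m^{t-1}-o',\qquad o'=\frac{w_{t-1}-w_t}2-d\,o,$$
and let $\phi_m^t$ be the refinement of $\phi_m^{t-1}$ by the step function that jumps from $a_t$ to $a_t\rho_t$ at $\tau_m^t$.

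Since $(d+1)o\le w_{t-1}/4$, we have $3w_t\le o\le o'\le w_{t-1}/2$. Thus (8) holds, $W_m^t\subset W_m^{t-1}$, and for every $m$,
$$\psi_m^t\text{ and }\phi_m^t\text{ have slope at most }a_t\text{ to the left of }\tau_m^t.\tag{9}$$
Moreover, $a_t$ is non-decreasing in $t$, each $\tau_m^t$ is decreasing in $t$, and all slopes lie in $[1,\rho_0]$.

**Lemma 4.** *Suppose that $(s,m)$ is live after round $t$, and let $x$ be any query made to $s$ so far. Then $y_m(x)\notin W_m^t$, and the $m$-th ramp used to answer $x$ agrees with $\phi_m^t$ near $y_m(x)$. If $(s,m)$ is frozen, the same agreement holds with its frozen ramp, for all queries to $s$.*

*Proof.* We use induction on $t$. Let $(s,m)$ be live before round $t$. Queries from earlier rounds have $y_m(x)$ outside the closed interval $W_m^{t-1}\supset W_m^t$. There, $\phi_m^{t-1}=\psi_m^t=\phi_m^t$, so both claims hold for those queries.

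Queries in round $t$ are answered using $\psi_m^t$. If the pair is now frozen, so are all later queries, which proves the second claim. If it stays live and $s$ was visited, then $m\ne c_t$ and $s$ is not spoiled. Hence $\phi_m^t=\psi_m^t$ and $y_m(x)\notin W_m^t$. ∎

### D.3 The choice of colors

We show that the colors can be chosen so that, after round $T$,
$$\#\{s:(s,m)\text{ is frozen}\}\le(\kappa+2\delta)n\quad\text{for every }m.\tag{10}$$
For any choice of colors, at most $T(d+1)kV/q\le\delta n$ samples are spoiled.

Draw the colors independently and uniformly, and let $\alpha=\frac d{d+1}$. Let $v_s(t)\le r$ be the number of rounds up to $t$ in which $s$ was visited. Let $U_m(t)$ be the set of samples not visited in any round of color $m$ up to $t$. Define
$$S_m(t)=\sum_{s\in U_m(t)}\alpha^{\,r-v_s(t)}.$$
The visits of round $t$ are determined by $c_1,\dots,c_{t-1}$. The term of a visited sample is divided by $\alpha$ with probability $\alpha$, and removed otherwise. Thus $S_m$ is a martingale with $S_m(0)=\alpha^rn$.

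All terms lie in $[0,1]$, so the increments are at most $V$ in absolute value. By Chebyshev's inequality,
$$\mathbb P\big(S_m(T)\le(\alpha^r-\delta)n\big)\le\frac{TV^2}{\delta^2n^2}\le\frac{4r^2}{T\delta^2}<\frac1{d+1}.$$
Some color sequence therefore gives $|U_m(T)|\ge S_m(T)>(\alpha^r-\delta)n$ for all $m$. A pair $(s,m)$ is live whenever $s\in U_m(T)$ and $s$ is not spoiled. This proves (10).

If only the total number of visits is limited, use the colors cyclically. Each color then covers at most $TV/(d+1)\le(rn+T)/(d+1)$ visits. For large $n$, this gives (10) with $\frac r{d+1}$ in place of $\kappa$, and we use that value of $\kappa$ throughout the proof.

### D.4 The distribution

Let $\hat x$ be the output, and write $a=a_T$, $w=w_T$ and $\tau_m=\tau_m^T$. By (8), $\sum_m(y_m(\hat x)-\tau_m)=-w/2$. Hence some index $i$ satisfies
$$y_i(\hat x)\ge\theta+\frac w4,\qquad\text{where }\theta:=\tau_i-\frac w2.\tag{11}$$

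Define $x^\circ$ by $y_i(x^\circ)=\theta$ and $y_m(x^\circ)=\tau_m$ for $m\ne i$. These coordinates sum to zero and are at most $\frac1{2(d+1)}$. They therefore lie in $[-1,1]$, so $x^\circ\in X$. Let $\chi$ be the refinement of $\phi_i^T$ by the step function that jumps from $a$ to $a\rho_T/2$ at $\theta$.

Consider the losses $\sum_m\omega_m(y_m(x))$ with $\omega_m\in\{\psi_m^1,\dots,\psi_m^T,\phi_m^T\}$ for $m\ne i$. Call such a loss *common* if $\omega_i=\chi$, and *rare* if $\omega_i\in\{\psi_i^1,\dots,\psi_i^T\}$. Each class has at most $K=(T+1)^{d+1}$ members. For a number $L\ge\log4$ chosen below, let $P$ assign:

- mass $\frac12$ to the loss $\ell^\circ(x)=\frac\epsilon\mu(y_i(x)-\theta)_+$;
- mass $\frac12-e^{-L}$ uniformly to the common losses;
- mass $e^{-L}$ uniformly to the rare losses.

The law $P$ is determined by $i$ and $(p_t,c_t)_{t\le T}$. Let $\mathcal P$ be the finite family obtained from all values of these indices.

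The common and rare losses have total mass $\frac12$, and each varies by at most $\rho_0D=\epsilon$ on $X$. Since $\ell^\circ\ge0$ and $\ell^\circ(x^\circ)=0$,
$$\Big|\Delta_P(x)-\frac\epsilon{2\mu}(y_i(x)-\theta)_+\Big|\le\frac\epsilon2\quad\text{for all }x\in X.\tag{12}$$

### D.5 The two exponents

*The exponent of ERM.* Let $\Delta_P(x)\ge\epsilon$. By (12), $y_i(x)\ge\theta+\mu$. By (9) and the definition of $\chi$, every ramp used in coordinate $m$ is increasing and has slope at most $a$ to the left of $y_m(x^\circ)$. Hence every rare loss satisfies
$$\ell(x)-\ell(x^\circ)\ge-aD.$$
To the right of $\theta$, the ramp $\chi$ has slope at least $a\rho_T/2$. So does $\ell^\circ$, as a function of $y_i$, because $\epsilon/\mu\ge\rho_0\ge a\rho_T$. The common losses and $\ell^\circ$ thus satisfy
$$\ell(x)-\ell(x^\circ)\ge\frac{a\rho_T\mu}2-aD=aD\Big(\frac1\delta-1\Big).$$
Take $v=x^\circ$ and $\lambda=\frac{\delta L}{aD}$ in (2). Then
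$$\mathbb E_Pe^{-\lambda(\ell(x)-\ell(x^\circ))}\le e^{-(1-\delta)L}+e^{-L}e^{\delta L}=2e^{-(1-\delta)L}.$$
Choose $L=\delta^{-1}\log(8K)$. It follows that $\mathcal E_P(\epsilon)\ge H:=(1-2\delta)L$ for every $P\in\mathcal P$, which is part 1.

*The exponent of the method.* Define $\ell_s=\sum_m\omega_{s,m}(y_m(\cdot))$ as follows. A frozen pair uses its frozen ramp. A live pair uses $\phi_m^T$ if $m\ne i$, and $\chi$ if $m=i$.

Since $\chi=\phi_i^T$ outside $W_i^T$, Lemma 4 shows that $\ell_s$ reproduces every reply given for sample $s$. On the input $(\ell_1,\dots,\ell_n)$, the method therefore returns $\hat x$. By (11) and (12),
$$\Delta_P(\hat x)\ge\frac{\epsilon w}{8\mu}-\frac\epsilon2=2M\epsilon-\frac\epsilon2\ge M\epsilon.$$

The loss $\ell_s$ is common if $(s,i)$ is live, and rare otherwise. By (10), the probability of drawing exactly this sequence from $P$ is at least
$$(4K)^{-n}e^{-(\kappa+2\delta)Ln}.$$
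For each seed, the sum over $P\in\mathcal P$ of the failure probabilities is at least this quantity. We average over the seed and take $n$ large enough that $|\mathcal P|\le2^n$. This gives
$$\max_{P\in\mathcal P}\mathbb P\big(\Delta_P(\hat x_n)\ge M\epsilon\big)\ge(8K)^{-n}e^{-(\kappa+2\delta)Ln}=e^{-(\kappa+3\delta)Ln}\ge e^{-(\kappa+\gamma)Hn},$$
which is part 2. ∎

## Appendix E. Proof of Proposition 2

By reflection, assume that the initial point satisfies $x_1\ge\frac12$. Let $\ell(x)=x$ with probability $1-\eta$, and $\ell(x)=-x$ with probability $\eta\le\frac14$. Then $\Delta_P(x)\ge x/2$. Taking $v=0$ in (2) and optimizing over $\lambda$ gives $\mathcal E_P(\epsilon)\ge\frac12\log\frac1{4\eta}$ for every $\epsilon>0$.

Fix $q\in\mathbb N$, and set $c=2^{-q-2}$ and $\epsilon=\frac c{2q}$. Split $[n]$ into $q$ consecutive windows of length at most $\lceil n/q\rceil$. On *path* $j$, the loss is $-x$ in window $j$ and $x$ elsewhere.

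Fix a time $t$, and let $A_j$ be the sum of the step-sizes used in window $j$ before time $t$. On path $j$,
$$x_t\ge\min\{1,A_j\}-\sum_{j'>j}A_{j'}\qquad\text{and}\qquad x_t\ge\frac12-\sum_{j'}A_{j'}.$$
Suppose that $x_t<c$ on all $q$ paths. Backward induction with the first inequality gives $\sum_{j'\ge j}A_{j'}<(2^{q-j+1}-1)c$, so $\sum_{j'}A_{j'}<\frac14$. The second inequality then gives $x_t>\frac14$, a contradiction.

Thus, for every $t$, the values of $x_t$ on the $q$ paths sum to at least $c$. The same holds for any fixed convex combination of the iterates. On some path the output is therefore at least $c/q$, and its excess risk is at least $\epsilon$. This path has probability at least $2^{-n}\eta^{\lceil n/q\rceil}$, so the efficiency is at most
$$\frac{\log2+q^{-1}\log(1/\eta)}{\frac12\log(1/(4\eta))}.$$
Letting $\eta\to0$ and then $q\to\infty$ shows that the efficiency is zero. ∎
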